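# Learning Curves of Tame Machines with Noiseless Teachers, without the Annealed Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning curve $\varepsilon(t)$ is the average error of a machine drawn from the Bayesian posterior after $t$ examples. It is usually estimated by the annealed approximation. The present paper studies the true curve when the teacher is noiseless and can be approximated by the machine. The machine, teacher, input density and prior are assumed to be tame, that is, definable in $\mathbb R_{\rm an,exp}$. This covers threshold, ReLU and sigmoid networks of any fixed size, and requires no smoothness or identifiability. Let the prior mass of the machines with error at most $s$ have exponent $\lambda$ as $s\to0$. There are four cases. (1) If $0<\lambda<\infty$, the entropic error is asymptotic to $\lambda/t$, and $\varepsilon\sim c/t$, where the possible values of $c$ fill exactly the interval $[\lambda/(1+\lambda),\lambda]$. The annealed value $c=\lambda$ is correct if and only if the partition function is self-averaging. (2) If the correct machines have positive prior mass, the annealed curve is asymptotically exact, unless the decay is exponential, when it is correct within a bounded factor. (3) If they have mass zero and $\lambda=0$, it is again exact, and $t\varepsilon(t)$ tends slowly to zero. (4) If $\lambda=\infty$, it can give the wrong exponent. Here only bounds are proved: for a deterministic machine, $\varepsilon$ lies between the orders $1/t$ and $(\log t)/t$.

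## 1 Introduction

Amari, Fujita, and Shinomoto (1992) proposed that learning curves fall into a few types that do not depend on the architecture. For a deterministic machine with $m$ parameters and a noiseless teacher, they obtained $m/t$ when the correct parameter is unique, and $B/t^2$ when the correct parameters have positive measure. Both laws rest on the annealed approximation (Schwartz *et al.* 1990; Seung *et al.* 1992). They solved one example exactly, found $2/(3t)$ in place of $1/t$, and left the validity of the approximation open.

Later exact results mostly concern regular machines. Amari (1993) derived the law $m/t$ for the entropic error, and Ikeda and Amari (1996) studied the region of consistent parameters by stochastic geometry. Large perceptrons were solved by the replica method (Györgyi and Tishby 1990) and then rigorously (Barbier *et al.* 2019). A multilayer network with more units than its teacher is not regular, however, because its correct parameters form a singular set.

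For stochastic machines, this difficulty was overcome by the singular learning theory of Watanabe (2009). That theory assumes an analytic log likelihood ratio with controlled moments. It does not apply to a deterministic machine, whose log likelihood is $-\infty$ at every mistake.

General results that do allow deterministic machines give bounds or rates. They use the VC dimension (Blumer *et al.* 1989; Haussler *et al.* 1994), the distribution of errors among machines (Haussler *et al.* 1996), or PAC-Bayesian inequalities (Catoni 2007). See also Wang and Yang (2026) for bounds in singular models, and Buzaglo *et al.* (2024) for networks wider than their teacher. Bousquet *et al.* (2021) classified the rates attainable by the best algorithm. These results do not determine the asymptotic form of a given Bayesian learning curve.

The present paper gives a noiseless counterpart of singular learning theory. For a tame machine, and any teacher with finite volume exponent $\lambda$, it determines the form of the true curve and the exact range of the error made by the annealed approximation. The proof combines a comparison with machines whose mistakes are nested, a limit theorem for the partition function, and a sum rule for the overlaps of mistakes.

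## 2 Main Results

Inputs $\mathbf x_1,\mathbf x_2,\ldots\in R^n$ are drawn independently from a density $p$. A fixed noiseless teacher attaches the signal $y(\mathbf x)=\pm1$. A machine has a parameter $\mathbf w\in R^m$ with prior density $q$, and we write $dq=q(\mathbf w)\,d\mathbf w$. Let $g(\mathbf x,\mathbf w)\in[0,1]$ be the probability that machine $\mathbf w$ outputs $y(\mathbf x)$. The machine is deterministic when $g$ takes only the values 0 and 1. Put

$$e(\mathbf w)=\int[1-g(\mathbf x,\mathbf w)]\,p(\mathbf x)\,d\mathbf x,\qquad L_t(\mathbf w)=\prod_{i=1}^t g(\mathbf x_i,\mathbf w),\qquad Z_t=\int L_t\,dq$$

The posterior is $L_t\,dq/Z_t$. With $\langle\ \rangle$ denoting expectation, the generalization error, the entropic error and the annealed error are

$$\varepsilon(t)=1-\Big\langle\frac{Z_{t+1}}{Z_t}\Big\rangle,\qquad \varepsilon^c(t)=\Big\langle\log\frac{Z_t}{Z_{t+1}}\Big\rangle,\qquad \varepsilon^a(t)=1-\frac{\langle Z_{t+1}\rangle}{\langle Z_t\rangle}$$

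There is no average over teachers. The sign $\sim$ means that the ratio tends to 1.

A set or function is called *tame* if it is definable in $\mathbb R_{\rm an,exp}$. This means that it is described by a finite formula made of real constants, arithmetic, inequalities, $\exp$, analytic functions restricted to compact cubes, logical connectives, and quantifiers over real numbers. Finite networks of threshold, ReLU, sigmoid and softmax units are tame (see Kratsios *et al.* 2026). So are Gaussian mixtures and uniform densities on semialgebraic sets.

Let

$$V(s)=q\{\mathbf w: e(\mathbf w)\le s\},\qquad P_0=V(0)$$

**Assumptions.** Throughout, $g$, $p$ and $q$ are tame, $P_0<1$, and $V(s)>0$ for all $s>0$.

The last condition says that the teacher can be approximated by machines drawn from the prior. We show that the volume exponent

$$\lambda=\lim_{s\to0}\frac{\log V(s)}{\log s}\in[0,\infty]$$

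always exists. For the regular machines of Amari *et al.* (1992) it equals $m$. We say that there is a *gap* if $V(s)=P_0$ for some $s>0$. The following four cases exhaust all possibilities.

**Case 1.** If $0<\lambda<\infty$, then

$$\varepsilon^c(t)\sim\varepsilon^a(t)\sim\frac\lambda t,\qquad \varepsilon(t)\sim\frac ct,\qquad \frac{\lambda}{1+\lambda}\le c\le\lambda$$

Every such pair $(\lambda,c)$ occurs. Moreover, $c=\lambda$ if and only if $\operatorname{Var}Z_t/\langle Z_t\rangle^2\to0$.

**Case 2.** If $P_0>0$, then $\sum\varepsilon(t)<\infty$. Without a gap, $\varepsilon\sim\varepsilon^c\sim\varepsilon^a$. With a gap, the three curves decay exponentially and agree within bounded factors.

**Case 3.** If $P_0=0$ and $\lambda=0$, then

$$\varepsilon(t)\sim\varepsilon^c(t)\sim\varepsilon^a(t)\sim\frac{\ell(t)}t$$

where $\ell$ is slowly varying, $\ell(t)\to0$, and $\sum\varepsilon(t)=\infty$.

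**Case 4.** If $\lambda=\infty$, then $\liminf t\varepsilon(t)\ge1$. For a deterministic machine, also $\varepsilon(t)=O(t^{-1}\log t)$.

Thus, when $\lambda$ is finite and there is no gap, the annealed approximation is asymptotically exact for the entropic error, and $\varepsilon/\varepsilon^a$ converges to a number in $[1/(1+\lambda),1]$.

## 3 The Average Generalization Error

We use the notation

$$J_t=1-\frac{Z_{t+1}}{Z_t},\qquad A(t)=\langle Z_t\rangle=\int(1-e)^t dq,\qquad D(t)=\int e(1-e)^t dq$$

Then $\varepsilon=\langle J_t\rangle$, $\varepsilon^c=\langle-\log(1-J_t)\rangle\ge\varepsilon$, and $\varepsilon^a=D/A$. Averaging first over $\mathbf x_{t+1}$ shows that $\varepsilon(t)$ is the expected posterior mean of $e$. We also put

$$M(s)=\int_{e\le s}e\,dq,\qquad h(s)=\frac{M(s)}{V(s)}=s\Big[1-\int_0^1\frac{V(as)}{V(s)}\,da\Big]\tag{3.1}$$

The letter $C$ denotes constants independent of $t$.

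The first lemma says that $Z_t$ fluctuates most when the sets of mistakes are nested. It is a form of the classical convex ordering of comonotone sums (Meilijson and Nádas 1979), and it does not use tameness.

**Lemma 1.** *Let $L(\mathbf w)\in[0,1]$ be a jointly measurable random function. Let $U>0$ be a random variable without atoms such that $\langle L(\mathbf w)\rangle\ge\operatorname{Prob}\{U>e(\mathbf w)\}$ for all $\mathbf w$. For every measurable set $B$ and every continuous, convex, nonincreasing $\psi:[0,1]\to(-\infty,\infty]$,*

$$\Big\langle\psi\Big(\int_BL\,dq\Big)\Big\rangle\le\big\langle\psi\big(q(B\cap\{e\le U\})\big)\big\rangle$$

*Proof.* For $0<z\le q(B)$, choose $s$ and $\theta:B\to[0,1]$ such that $\theta=1$ where $e<s$, $\theta=0$ where $e>s$, and $\int_B\theta\,dq=z$. Then

$$\Big(z-\int_BL\,dq\Big)_+\le\int_B\theta(1-L)\,dq$$

Equality holds almost surely when $L$ is replaced by the indicator of $\{e\le U\}$, and this replacement does not decrease the mean of the right side. The claim follows for $\psi=(z-\cdot)_+$. On $[0,q(B)]$, a general $\psi$ is a constant plus a positive mixture of these functions. ∎

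The lemma applies to $L_t$ and a variable $U_t$ with $\operatorname{Prob}\{U_t>s\}=(1-s)^t$. Taking $\psi=(1-\cdot/z)_+$ and letting $z\to0$ shows that $Z_t>0$ almost surely. For $\gamma>0$, we also get

$$\langle Z_t^{-\gamma}\rangle\le\langle V(U_t)^{-\gamma}\rangle\tag{3.2}$$

Next, the posterior probability of $\{e>s\}$ is at least $T/(V(s)+T)$, where $T=\int_{e>s}L_t\,dq$. This expression is concave and increasing in $T$. By the lemma, its mean is at least $\langle(1-V(s)/V(U_t))_+\rangle$. Integration over $s$ gives

$$\varepsilon(t)\ge\langle h(U_t)\rangle\tag{3.3}$$

Tameness is used to exclude oscillation. A tame function of one variable is eventually monotone (van den Dries *et al.* 1994; van den Dries 1998). Integrals of tame functions need not be tame, but the following substitute is sufficient. It is proved in the Appendix.

**Lemma 2.** *For every tame $f(\mathbf a,\mathbf x)\ge0$ and every $\eta>0$, there is a tame $F(\mathbf a)\in[0,\infty]$ such that $\int f(\mathbf a,\mathbf x)\,d\mathbf x$ lies between $\exp(-\eta)F(\mathbf a)$ and $\exp(\eta)F(\mathbf a)$ for all $\mathbf a$.*

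Call a nonnegative function *almost tame* if, for each $\eta>0$, it is everywhere within a factor $\exp(\pm\eta)$ of some tame function. This class is closed under sums, products and quotients. By Lemma 2 it is closed under convergent integrals. In particular, $e$ is almost tame. An almost tame function of one variable has limits in $[0,\infty]$ at $0+$ and at $\infty$, because its upper limit is at most $\exp(2\eta)$ times its lower limit for every $\eta$.

**Lemma 3.** *Let $\rho(\mathbf w)$ be almost tame and integrable, and suppose $V_\rho(s)=\int_{e\le s}\rho\,d\mathbf w>0$ for all $s>0$. Then $\kappa=\lim_{s\to0}\log V_\rho(s)/\log s$ exists in $[0,\infty]$. For $0<a<1$, $V_\rho(as)/V_\rho(s)\to a^\kappa$, where $a^\infty=0$.*

*Proof.* Take a tame $G$ within a factor $\exp(\pm\eta)$ of $e$. The function $W(s)=\int_{G\le s}\rho\,d\mathbf w$ is positive and almost tame, and

$$W(s\exp(-\eta))\le V_\rho(s)\le W(s\exp\eta)$$

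Since $\log W$ differs from a tame function by a bounded amount, $\log W(s)/\log s$ has a limit $\kappa$. The same limit is obtained for $V_\rho$. The almost tame ratio $W(as)/W(s)$ also has a limit, and telescoping along $s=a^j$ identifies it as $a^\kappa$. Now let $\eta\to0$. ∎

Taking $\rho=q$ proves that $\lambda$ exists. If $\lambda<\infty$, then $V$ is regularly varying at 0, and Potter's bound (Bingham *et al.* 1987, Theorem 1.5.6) gives, for every $\delta>0$,

$$V(s')/V(s)\le C_\delta\,(s'/s)^{\lambda+\delta}\qquad(0<s\le s')\tag{3.4}$$

Put $v=V(1/t)$. The distribution of $te$ under $dq/v$ assigns to $[0,r]$ a mass that tends to $r^\lambda$ for $r>0$ and is at most $C(1+r)^{\lambda+1}$. This bound controls all tails in $te$ below. Hence, for $\lambda<\infty$,

$$A(t)\sim\Gamma(1+\lambda)\,v,\qquad t\varepsilon^a(t)\to\lambda\tag{3.5}$$

Finally, (3.1) and Lemma 3 give $h(s)/s\to\lambda/(1+\lambda)$, read as 1 when $\lambda=\infty$. We have $\langle U_t\rangle=1/(t+1)$, and $U_t$ exceeds any fixed positive number with exponentially small probability. So (3.3) yields

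$$\liminf t\varepsilon(t)\ge\frac{\lambda}{1+\lambda}\tag{3.6}$$

## 4 Case 1: A Positive and Finite Volume Exponent

Let $0<\lambda<\infty$. The probability that $k$ machines all err on one input is

$$\omega(\mathbf w_1,\ldots,\mathbf w_k)=\int\prod_{j=1}^k[1-g(\mathbf x,\mathbf w_j)]\,p(\mathbf x)\,d\mathbf x\ \le\ \min_j e(\mathbf w_j)$$

Define the random variables

$$X=\frac{Z_t}{v},\qquad Y_k=\frac1{v^k}\int t\,\omega(\mathbf w_1,\ldots,\mathbf w_k)\prod_{j=1}^kL_t(\mathbf w_j)\,dq^k,\qquad R=\frac{Y_1}{X}$$

All of them depend on $t$. The average of $tJ_t^k$ over $\mathbf x_{t+1}$ is $Y_k/X^k$. Thus

$$t\langle J_t^k\rangle=\langle Y_k/X^k\rangle,\qquad 0\le Y_k/X^k\le R\tag{4.1}$$

**Moment bounds.** By (3.5), $\langle X\rangle\le C$. Take $\gamma=1/(2\lambda+2)$. The density of $tU_t$ is at most 1, so (3.2) and (3.4) give

$$\langle X^{-\gamma}\rangle\le C\langle1+(tU_t)^{-1/2}\rangle\le C$$

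Since $R$ is the posterior mean of $te$, Jensen's inequality gives $\exp(R/2)\le X'/X$, where

$$X'=\frac1v\int\exp(te/2)L_t\,dq,\qquad \langle X'\rangle\le\frac1v\int\exp(-te/2)\,dq\le C$$

Therefore $R\le2\log_+X'+2\log_+(1/X)$, and

$$\langle R^2\rangle\le C,\qquad\langle(\log X)^2\rangle\le C\tag{4.2}$$

**Convergence in distribution.** We show that $(X,Y_k)$ has a limit law. Fix $K\ge1$ and a continuous $\chi:[0,\infty]\to[0,1]$ that equals 1 on $[0,K]$ and 0 beyond $2K$. Define $X^\chi$ and $Y_k^\chi$ by replacing each $dq$ with $\chi(te)\,dq$. These variables are bounded uniformly in $t$.

Their mixed moments are integrals over $N=i+jk$ copies of the parameter:

$$\big\langle(X^\chi)^i(Y_k^\chi)^j\big\rangle=\frac1{v^N}\int\prod_{l=1}^N\chi(u_l)\prod_{b=1}^ju_b'\,\Big(1-\frac{u_0}t\Big)^t dq^N$$

Here $u_l=te(\mathbf w_l)$, $u_b'$ is $t\omega$ evaluated on the $b$th block of $k$ copies, and

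$$u_0=t\int\Big[1-\prod_{l=1}^Ng(\mathbf x,\mathbf w_l)\Big]p(\mathbf x)\,d\mathbf x$$

All the $u$ variables are almost tame functions of $(t,\mathbf w_1,\ldots,\mathbf w_N)$, with $t$ regarded as real. Where the integrand is nonzero, $u_b'\le2K$ and $u_0\le2KN$. We may thus replace $u_b'$ by $\min(u_b',2K)$, and $(1-u_0/t)^t$ by $\exp(-u_0)$, with total error $o(1)$.

Fix an integer $d\ge\lambda+2$, and let $\mu_t$ be the probability measure proportional to $(1+te)^{-d}dq$. Its normalizing constant is asymptotic to $\beta v$, where $\beta=\int_0^\infty(1+r)^{-d}\lambda r^{\lambda-1}dr$. The moment therefore equals

$$\beta^N\int\Psi(u)\,d\mu_t^N+o(1)$$

where $\Psi$ is independent of $t$ and continuous on the compact space $[0,\infty]^{N+j+1}$.

If $\Psi$ is replaced by a monomial in the variables $u/(1+u)$, this integral is a bounded almost tame function of $t$, so it converges. By the Weierstrass theorem, it converges for $\Psi$ as well. Thus all moments of the bounded pair $(X^\chi,Y_k^\chi)$ converge, and so does its law.

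To remove the cutoff, note that

$$0\le X-X^\chi\le\frac1v\int_{te>K}L_t\,dq,\qquad 0\le Y_k-Y_k^\chi\le kX^{k-1}\cdot\frac1v\int_{te>K}te\,L_t\,dq$$

The means of both normalized integrals tend to 0 as $K\to\infty$, uniformly in $t$, and $X$ is bounded in probability. Hence $(X,Y_k)$ converges in law. The limit of $X$ is positive, by the negative moment bound. With (4.1) and (4.2), this proves the existence of the finite limits

$$c_k=\lim t\langle J_t^k\rangle,\qquad\lim\big\langle\log[Z_t/V(1/t)]\big\rangle\tag{4.3}$$

**Examples that remove almost all the posterior.** To reach the entropic error, we must control the event that $J_t$ is close to 1. Let $0<r\le1$ and $0<\delta\le1/2$. Let $F$ be the posterior probability of $\{e\le r/t\}$ after $t$ examples.

Condition on these examples. The part of $J_t$ contributed by $\{e\le r/t\}$ has mean at most $Fr/t$. It exceeds $F/2$ with probability at most $2r/t$, and otherwise $1-J_t\ge F/2$. Also, the conditional probability of $J_t>1/2$ is at most $2R/t$. Using the first estimate when $F\ge2\delta$ and the second when $F<2\delta$, we obtain

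$$t\operatorname{Prob}\{J_t>1-\delta\}\le2r+2\langle R\,1_{F<2\delta}\rangle\le2r+C\operatorname{Prob}\{F<2\delta\}^{1/2}$$

The mean of $\int_{e\le r/t}(1-L_t)\,dq$ is at most $rV(r/t)$. So $FZ_t\ge V(r/t)/2$ outside an event of probability at most $2r$. By (3.4) and (3.5),

$$\operatorname{Prob}\{F<2\delta\}\le2r+\operatorname{Prob}\Big\{Z_t>\frac{V(r/t)}{4\delta}\Big\}\le2r+C\delta r^{-\lambda-1}$$

The choice $r=\delta^{1/(\lambda+2)}$ gives $t\operatorname{Prob}\{J_t>1-\delta\}\le C\delta^{1/(2\lambda+4)}$. For $k\ge4$, take $\delta=k^{-1/2}$. Then

$$t\langle J_t^k\rangle\le(1-\delta)^{k-1}t\langle J_t\rangle+t\operatorname{Prob}\{J_t>1-\delta\}\le Ck^{-1/(4\lambda+8)}\tag{4.4}$$

with $C$ independent of both $k$ and $t$.

**The sum rule.** By (4.4), we may pass to the limit term by term in $t\varepsilon^c(t)=\sum_kt\langle J_t^k\rangle/k$. Thus $t\varepsilon^c(t)\to S=\sum_k c_k/k$. On the other hand,

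$$\sum_{j=t}^{2t-1}\varepsilon^c(j)=\langle\log Z_t\rangle-\langle\log Z_{2t}\rangle$$

The left side tends to $S\log2$. By (4.3) and Lemma 3, the right side tends to $\lambda\log2$. Hence

$$c_1+\frac{c_2}2+\frac{c_3}3+\cdots=\lambda\tag{4.5}$$

So $c=c_1\le\lambda$, and (3.6) gives $c\ge\lambda/(1+\lambda)$.

**The case of equality.** The $c_k$ are nonincreasing. Hence $c=\lambda$ if and only if $c_2=0$, which holds if and only if $Y_2\to0$ in probability. Define the relative overlap of the mistakes of two good machines by

$$\Omega(s)=\frac1{sV(s)^2}\iint_{e(\mathbf w),\,e(\mathbf w')\le s}\omega(\mathbf w,\mathbf w')\,dq^2$$

If $\Omega(s)\to0$, then $\langle Y_2^\chi\rangle\le C_K\Omega(2K/t)\to0$ for every $K$, so $Y_2\to0$ in probability. Conversely, the part of $Y_2$ with $e(\mathbf w),e(\mathbf w')\le1/t$ is at most 1 and has mean at least $(1-2/t)^t\Omega(1/t)$. So $Y_2\to0$ forces $\Omega(1/t)\to0$. This suffices, since $\Omega(s)\le C\Omega(1/t)$ for $1/(t+1)\le s\le1/t$.

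Writing $e'=e(\mathbf w')$, we have $\langle L_t(\mathbf w)L_t(\mathbf w')\rangle=(1-e-e'+\omega)^t\le\exp\{-t(e+e')/2\}$. It follows that

$$\operatorname{Var}X=\frac1{v^2}\iint\exp\{-t(e+e')\}\,[\exp(t\omega)-1]\,dq^2+o(1)$$

The integral term is at least $\exp(-2)\Omega(1/t)$. It is at most $C_K\Omega(K/t)$ plus a tail that is uniformly small for large $K$. Thus $\operatorname{Var}X\to0$ exactly when $\Omega(s)\to0$. We have proved the following theorem.

**Theorem 1.** *Under the assumptions of Section 2, let $0<\lambda<\infty$. Then*

$$\varepsilon^c(t)\sim\varepsilon^a(t)\sim\frac\lambda t,\qquad\varepsilon(t)\sim\frac ct,\qquad c=\lambda-\sum_{k\ge2}\frac{c_k}k\in\Big[\frac\lambda{1+\lambda},\,\lambda\Big]$$

*The conditions $c=\lambda$, $\ \Omega(s)\to0$, and $\operatorname{Var}Z_t/\langle Z_t\rangle^2\to0$ are equivalent.*

**Remark.** Every value in the interval is attained by a tame deterministic machine. Let the inputs be uniform on a circle of length 1, and let the teacher call all of them positive. A machine calls one arc negative. Under the prior, the length of the arc has distribution function $V(s)=s^\lambda$. Independently of its length, the arc is *anchored* with probability $\tau$, starting at 0. Otherwise it is *free*, starting at a uniform point.

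The anchored arcs contribute to $(X,Y_1)$ a pair that converges in law to $\tau\big(E^\lambda,\lambda E^{1+\lambda}/(1+\lambda)\big)$, where $E$ is a standard exponential variable. For free arcs $\Omega(s)\le s$. The variance calculation above, which is unchanged by the extra factor $te$ in $Y_1$, shows that their contribution tends to its limiting mean $(1-\tau)\Gamma(1+\lambda)(1,\lambda)$. Therefore

$$c=\lambda\Big\langle\frac{\tau E^{1+\lambda}/(1+\lambda)+(1-\tau)\Gamma(1+\lambda)}{\tau E^\lambda+(1-\tau)\Gamma(1+\lambda)}\Big\rangle$$

The fraction is at most $\max(E,1)$, so $c$ is continuous in $\tau$. It equals $\lambda$ at $\tau=0$ and $\lambda/(1+\lambda)$ at $\tau=1$. All these machines have the same annealed curve.

## 5 Case 2: Correct Machines of Positive Measure

Let $P_0>0$. Almost surely $P_0\le Z_t\le1$, and

$$Z_t-Z_{t+1}\le J_t\le-\log(1-J_t)\le\frac{Z_t-Z_{t+1}}{Z_{t+1}}\tag{5.1}$$

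Hence $D\le\varepsilon\le\varepsilon^c\le D/P_0$. Moreover $A(t)\to P_0$, so $\varepsilon^a\sim D/P_0$ and $\sum_{t\ge0}D(t)=1-P_0$.

Suppose that there is no gap, and fix $0<s<1/2$. Since $\langle M(U_t)\rangle=D(t)$ and $M\le1$, (3.3) gives

$$\varepsilon(t)\ge\frac{D(t)-(1-2s)^t}{V(2s)}$$

Here $D(t)\ge M(s)(1-s)^t$ with $M(s)>0$, so the subtracted term is negligible. Letting $s\to0$ gives $\liminf\varepsilon/D\ge1/P_0$.

If there is a gap, let $s_0=\sup\{s:V(s)=P_0\}$. The definition of $D$ gives $D(t)^{1/t}\to1-s_0$. This proves the next theorem.

**Theorem 2.** *Let $0<P_0<1$. Then $\sum\varepsilon(t)<\infty$. If there is no gap,*

$$\varepsilon(t)\sim\varepsilon^c(t)\sim\varepsilon^a(t)\sim D(t)/P_0$$

*If there is a gap, all three curves lie between $D(t)$ and $D(t)/P_0$, and $\varepsilon(t)^{1/t}\to1-s_0$.*

**Remark.** This proof does not use tameness. If $V(s)-P_0\sim bs^\nu$ with $b,\nu>0$, the calculation leading to (3.5) gives

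$$\varepsilon(t)\sim\frac{b\,\nu\,\Gamma(1+\nu)}{P_0}\,t^{-1-\nu}$$

The second law of Amari *et al.* (1992) is the case $\nu=1$. It is therefore exact, including its coefficient.

## 6 Case 3: A Slowly Vanishing Volume

Let $P_0=0$ and $\lambda=0$. Then $M(s)>0$ for $s>0$, and Lemma 3 applies to $M$ with $\rho=eq$. The exponent of $M$ is at least 1, because $M(s)\le s$. If it exceeded 1, we would have

$$V(s)\le\sum_{j\ge0}\frac{2^{j+1}M(2^{-j}s)}s=O(s^\delta)$$

for some $\delta>0$, contrary to $\lambda=0$. Hence $M$ is regularly varying with index 1.

The measures $dM(r/t)/M(1/t)$ thus tend to $dr$. By Potter's bound,

$$M(r/t)/M(1/t)\le C\max(r^{3/4},r^{5/4})\tag{6.1}$$

It follows that $D(t)\sim M(1/t)$ and $\varepsilon^a(t)\sim h(1/t)$. The function $h$ is also regularly varying with index 1. So (3.3) and Fatou's lemma give

$$\liminf\frac{\varepsilon(t)}{h(1/t)}\ge\int_0^\infty r\exp(-r)\,dr=1$$

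For the upper bound, the last inequality of (5.1) gives

$$\varepsilon^c(t)\le\int e(1-e)^t\,\langle1/Z_{t+1}\rangle_{\mathbf w}\,dq$$

Only $\mathbf w$ with $0<s=e(\mathbf w)<1$ contribute. Under $\langle\ \rangle_{\mathbf w}$ the inputs are independent. The first $t$ have density $g(\cdot,\mathbf w)p/(1-s)$, and the last has density $[1-g(\cdot,\mathbf w)]p/s$. For every $\mathbf w'$, the inequality $1-\prod g_i\le\sum(1-g_i)$ gives

$$\langle1-L_{t+1}(\mathbf w')\rangle_{\mathbf w}\le\frac{e(\mathbf w')}\sigma,\qquad\frac1\sigma=\frac t{1-s}+\frac1s$$

Apply Lemma 1 with $U$ uniform on $(0,\sigma)$ and $\psi(z)=1/z$. We obtain

$$\frac{\varepsilon^c(t)}{h(1/t)}\le\int(1-s)^tH_t(s)\,\frac{dM(s)}{M(1/t)},\qquad H_t(s)=\int_0^1\frac{V(1/t)}{V(a\sigma)}\,da$$

By (3.4), the integrand of $H_t$ is at most $C(at\sigma)^{-1/2}$. Since $V$ is slowly varying, $H_t(r/t)\to1$ uniformly for $r$ in compact subsets of $(0,\infty)$. The same bound gives

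$$(1-r/t)^tH_t(r/t)\le C(1+r^{-1/2})\exp(-r/2)$$

With (6.1), this makes the contributions of small and large $r$ uniformly negligible. The upper bound therefore tends to $\int_0^\infty\exp(-r)\,dr=1$.

Finally, $h(s)/s\to0$ by (3.1). Also $\sum\varepsilon^a(t)=\infty$, because $\prod_{j<t}[1-\varepsilon^a(j)]=A(t)\to0$. We have obtained the following result.

**Theorem 3.** *Under the assumptions of Section 2, let $P_0=0$ and $\lambda=0$. Then*

$$\varepsilon(t)\sim\varepsilon^c(t)\sim\varepsilon^a(t)\sim h(1/t)$$

*The function $\ell(t)=th(1/t)$ is slowly varying and tends to 0, and $\sum\varepsilon(t)=\infty$.*

**Remark.** This type already occurs for the perceptron $\operatorname{sgn}(\mathbf u\cdot\mathbf x+b)$. Let the input and the prior be standard Gaussian, and let the teacher be constantly positive. Then $e=\Phi(-z)$, where $\Phi$ is the normal distribution function and $z=b/|\mathbf u|$ has density proportional to $(1+z^2)^{-(n+1)/2}$. Hence $sV'(s)/V(s)\sim n/[2\log(1/s)]$ and $M(s)\sim s^2V'(s)$, so that

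$$\varepsilon(t)\sim\frac n{2t\log t}$$

If the input is instead uniform in the unit ball, $e$ vanishes for $z\ge1$ and is asymptotic to a multiple of $(1-z)^{(n+1)/2}$ as $z\uparrow1$. The same machine then belongs to Case 2, with $\varepsilon(t)\sim Ct^{-1-2/(n+1)}$.

## 7 Case 4: A Rapidly Vanishing Volume

Let $\lambda=\infty$. The lower bound is (3.6). For a tame deterministic machine, the sets $\{\mathbf x:g(\mathbf x,\mathbf w)=0\}$ have finite VC dimension $d$ (van den Dries 1998, Chapter 5). By Blumer *et al.* (1989), for $st\ge8$, the probability that some machine consistent with $t$ examples has error above $s$ is at most $2(2t+1)^d2^{-st/2}$. Taking $s$ to be a large multiple of $t^{-1}\log t$ gives the upper bound in the following theorem.

**Theorem 4.** *Under the assumptions of Section 2, let $\lambda=\infty$. Then $\liminf t\varepsilon(t)\ge1$. If the machine is deterministic, then $\varepsilon(t)=O(t^{-1}\log t)$.*

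**Remark.** Both orders occur, and the annealed approximation can miss both. Take the arc machines of Section 4 with $V(s)=\exp(1-1/s)$. Laplace's method gives $\varepsilon^a(t)\sim t^{-1/2}$.

For anchored arcs, (3.3) is an equality, so $\varepsilon(t)\sim1/t$.

For free arcs, let $S$ be the largest spacing between the inputs, for which $\langle S\rangle\sim t^{-1}\log t$. The consistent arcs longer than $S/2$ have prior mass at least $(S/4)[V(3S/4)-V(S/2)]$. For small $S$ this exceeds $V(S/2)$, so the posterior mean error is at least $S/4$. Since $S$ is small outside an event of exponentially small probability, $\varepsilon(t)$ has order $t^{-1}\log t$.

## 8 Discussions

Theorems 1–4 confirm the main distinction that Amari *et al.* (1992) drew for deterministic machines. Under our assumptions, such a machine has $\varepsilon(t)=t^{-1+o(1)}$ and infinite total error whenever $P_0=0$. It has finite total error whenever $P_0>0$. The exponent 2 and the coefficient $m$ are not universal. Their example with $\varepsilon\sim2/(3t)$ has $\lambda=1$, and it lies inside the range $1/2\le c\le1$. By (4.5), the missing third is the sum $c_2/2+c_3/3+\cdots$ of the overlap terms.

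The exponent $\lambda$ is finite under mild conditions. If $e(\mathbf w)\le C|\mathbf w-\mathbf w_0|^\alpha$ near some $\mathbf w_0$, with $\alpha>0$, and $q$ is bounded away from zero there, then $\lambda\le m/\alpha$.

It can be much smaller than $m$. Consider standard Gaussian inputs and a Gaussian prior. Let the teacher be the sign of a fully connected ReLU network $f_0$ with $m_0$ weights and biases, which vanishes on no open set. Let the machine have the same depth and arbitrarily wider layers. We switch off the surplus units, in the spirit of Buzaglo *et al.* (2024).

For small $\delta$, put $r=\log(1/\delta)$. Keep $m_0$ parameters within $\delta$ of the teacher's. Give each surplus unit a bias in $[-2,-1]$ and incoming weights of modulus at most $1/(Cr)$, and let the remaining weights lie in $[-1,1]$. These parameters have prior mass at least $\delta^{m_0}r^{-m}/C$. On $|\mathbf x|\le r$, the surplus units are silent and the output differs from $f_0$ by $O(r\delta)$. Since $f_0$ is piecewise affine, $\operatorname{Prob}\{|f_0|\le u\}=O(u)$, so $e=O(r\delta)$. Thus $\lambda\le m_0$, and Theorems 1–3 show that

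$$\lim_{t\to\infty}t\varepsilon(t)\ \text{ exists and is at most }m_0$$

whatever the widths. The speed of convergence may depend on them.

Tameness cannot simply be omitted from Theorem 1. Take $V(s)=s^\lambda$ and lengths $b_j\downarrow0$ with $b_{j+1}/b_j\to0$. Let arcs with length in $(b_{j+1},b_j]$ be anchored for even $j$ and free for odd $j$. The moment and tail bounds of Section 4 use only $V$, and they show that the other ranges of length are negligible at $t\approx(b_jb_{j+1})^{-1/2}$. So $t\varepsilon(t)$ approaches $\lambda/(1+\lambda)$ and $\lambda$ alternately, although the annealed curve is unchanged.

The results concern a fixed machine as $t\to\infty$, and noisy teachers are not treated. In Case 4 we have bounds only, and it remains open whether the true curve always has a simple asymptotic form there.

## Appendix: Proof of Lemma 2

For subanalytic integrands, exact results are available (Cluckers and Miller 2011). For general tame integrands we know of no published statement to quote, so we give a proof. The iteration below is modeled on asymptotic integration in Hardy fields (Rosenlicht 1983). Notation is local to this Appendix, and "subanalytic" means definable without the unrestricted exponential. We use three known facts.

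1. *Cell decomposition* (van den Dries 1998). Any finite tame partition of the $(\mathbf a,x)$ space can be refined into finitely many tame cells. For each cell, the nonempty fibers over $\mathbf a$ are all points or all open intervals.
2. *Terms* (van den Dries *et al.* 1994). A tame function is given piecewise by finitely many terms built from variables, constants, ring operations, restricted analytic functions, $\exp$ and $\log$. A restricted function is 0 outside its cube, and $\log$ is 0 at nonpositive arguments.
3. *Preparation* (Lion and Rolin 1997; van den Dries and Speissegger 2002). Finitely many positive subanalytic functions $r_k(\mathbf z',z)$ can be written, on each of finitely many subanalytic pieces, as $b_k(\mathbf z')|z-\theta(\mathbf z')|^{\alpha_k}u_k$. Here $b_k>0$ and $\theta$ are subanalytic, $z\ne\theta(\mathbf z')$, the $\alpha_k$ are rational, and $1/2\le u_k\le2$.

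Fact 3 has the following consequence. Given $N+1$ positive subanalytic functions $r_0,\ldots,r_N$ of $N$ variables, there are a constant $C$ and finitely many nonzero integer vectors $(n_k)$ such that, at each point, one of these vectors satisfies

$$\Big|\sum_kn_k\log r_k\Big|\le C\tag{A.1}$$

This is trivial for $N=0$. For the induction step, choose on each piece $N$ independent integer vectors orthogonal to $(\alpha_k)$. The corresponding monomials in the $r_k$ agree, within bounded factors, with $N$ positive subanalytic functions of $\mathbf z'$. The induction hypothesis applies to these.

By Tonelli's theorem, it suffices to prove the lemma for one variable $x$. Infinite values at an intermediate stage cause no difficulty. They occur on a tame set, and they affect the next integral exactly when the fiber of that set contains an interval.

Discard the cells with point fibers and those on which $f=0$. We may assume that $f>0$ is given by one term on the cell. Refine the cell so that each argument of a logarithm has constant sign, and each argument of a restricted function stays inside or stays outside its cube. Let $\mathbf z(\mathbf a,x)\in R^N$ list the values of all subterms. These are analytic in $x$ on each fiber.

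Consider the ring generated by the subterms, the reciprocals of the positive arguments of logarithms, and all partial derivatives of the restricted functions at their arguments. This ring is closed under differentiation in $x$, which we denote by a prime. Hence every $x$-derivative of $f$ is a subanalytic function of the same $N$ quantities $\mathbf z$.

It is enough to approximate $\int_If\,dx$, for compact intervals $I$ in a fiber, by a tame function of $\mathbf a$ and the endpoints of $I$. We then take the supremum over $I$ and sum over the cells. Write $\Delta\psi$ for the absolute difference of $\psi$ between the endpoints.

(*) Suppose that $f=b|\psi'|$, where $b$ and $\psi$ are tame, $\psi$ is monotone on fibers, and the oscillation of $\log b$ on fibers is uniformly bounded. Cut the cell according to the integer part of $(\log b-\inf\log b)/\eta$, the infimum being over the fiber, and refine into cells. On each of these finitely many cells, the value of $b$ at an endpoint of $I$, multiplied by $\Delta\psi$, is the required approximation.

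Now put $\varphi_0=x$, $\rho_0=f$, and

$$\varphi_{k+1}=\log\rho_k,\qquad\rho_{k+1}=f/|\varphi_{k+1}'|\qquad(0\le k\le N)$$

At each step, refine the cell so that $\varphi_{k+1}'$ has constant sign. Thus $f=\rho_k|\varphi_k'|$. If $\varphi_{k+1}'=0$, we stop, and (*) applies with $b=\rho_k$ and $\psi=\varphi_k$.

Otherwise, each $\rho_k$ is a rational function of derivatives of $f$, and hence a subanalytic function of $\mathbf z$. By (A.1) and a further refinement, we may assume that $\sum_{k=1}^{N+1}n_k\varphi_k$ is bounded on the cell, for a fixed nonzero integer vector. Choose $K$ large in terms of this vector and $\eta$, and set

$$\kappa_k=\rho_{k+1}/\rho_k=|\varphi_k'|/|\varphi_{k+1}'|\qquad(1\le k\le N)$$

After one more refinement, one of the following holds throughout the cell.

(i) *For some $k$, $1/K\le\kappa_k\le K$.* Since $f=\kappa_k|\rho_k'|$, (*) applies.

(ii) *For some $k$, $\kappa_k<1/K$.* Use $y=\varphi_k$ as the variable on $I$. Then

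$$f\,dx=\exp(y)\,|d\varphi_{k-1}|,\qquad|d\varphi_{k-1}|=\exp(\varphi_{k+1}-y)\,|dy|$$

The logarithmic derivative in $y$ of the last density has constant sign and modulus at least $K-1$. Let $y_*$ be the endpoint where this density is larger. Under the normalized measure $|d\varphi_{k-1}|$, the distance $|y-y_*|$ is stochastically smaller than an exponential variable of rate $K-1$. So the ratio of $\int_If\,dx$ to the tame quantity $\exp(y_*)\Delta\varphi_{k-1}$ lies between $(K-1)/K$ and $(K-1)/(K-2)$.

(iii) *For all $k$, $\kappa_k>K$.* Let $j$ be the first index with $n_j\ne0$. Since $|\varphi_{k+1}'|<|\varphi_k'|/K$, the derivative of $\sum n_k\varphi_k$ has the sign of $n_j\varphi_j'$ and modulus at least $|\varphi_j'|/2$. The sum is bounded, so $\varphi_j=\log\rho_{j-1}$ has uniformly bounded oscillation on fibers. Then (*) applies with $b=\rho_{j-1}$ and $\psi=\varphi_{j-1}$. ∎
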